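\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CI}{\mathcal{C}^{Ind}}
\newcommand{\CJ}{\mathcal{C}^{J}}
\newcommand{\RI}{\mathcal{R}^{Ind}}
\newcommand{\RJ}{\mathcal{R}^{J}}

\begin{document}

\title{Non-adaptive secrecy capacity regions of the degraded Gaussian two-way wiretap channel above an explicit power threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Gaussian two-way wiretap channel with non-adaptive encoders in the degraded case, where the noise variances $N_1,N_2$ of the users do not exceed the variance $N_e$ of the eavesdropper. Qi, Dai and Tang stated that constant-power Gaussian codebooks achieve the individual secrecy capacity region of this channel. We show that, for every choice of the noise variances, the statement fails at some powers. We then derive a new entropy inequality and obtain three exact results from it.
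Firstly, we determine the capacity regions under individual and under joint secrecy whenever both powers are at least $x^*N_e$, where $x^*\approx1.535$. Constant-power Gaussian codebooks are optimal in this range, and no smaller constant has this property.
Secondly, these codebooks achieve the individual secrecy sum capacity at all pairs of powers if and only if $(N_e^2-N_1^2)(N_e^2-N_2^2)\ge4N_1^2N_2^2$. For joint secrecy the corresponding condition is $N_1^2+N_2^2\le N_e^2$.
Thirdly, when the two users have equal powers and equal noise variances, we determine both sum capacities at every power. They are achieved by synchronized on--off Gaussian signaling.
\end{abstract}

\section{Introduction}\label{sec:intro}

A wireless signal reaches unintended receivers along with the intended one. Information theoretic secrecy asks how fast one can communicate while such receivers learn essentially nothing. Wyner \cite{wyner} answered this question for degraded point-to-point channels, and Csisz\'ar and K\"orner \cite{ck} for general ones. The Gaussian case was solved in \cite{leung} by means of the entropy power inequality.

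In Shannon's two-way channel \cite{shannon}, two users transmit to each other at the same time. Each user can cancel its own signal, whereas an eavesdropper hears the two signals superimposed. Tekin and Yener \cite{ty,tyc} used this advantage to obtain achievable rates for the Gaussian two-way wiretap channel under \emph{joint secrecy}, which protects the pair of messages. Their encoders are \emph{non-adaptive}, that is, they ignore past channel outputs. Adaptive schemes based on key exchange were given in \cite{elgamal,pierrot,ch24}. He and Yener \cite{he} derived Gaussian outer bounds and showed that adaptation can bring large gains. More recently, Hayashi and Chen \cite{hc26} separated adaptive from non-adaptive codes on a family of binary channels with one confidential message.

Qi, Dai and Tang \cite{qdt} studied non-adaptive codes under \emph{individual secrecy}, which protects each message separately. For the degraded Gaussian channel with powers $P_1,P_2$, their Theorem~5 states that the capacity region is the rectangle
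\begin{equation}\label{eq:qdt}
R_{1s}\le\frac12\log\frac{(P_1+N_2)(P_2+N_e)}{N_2(P_1+P_2+N_e)},\qquad
R_{2s}\le\frac12\log\frac{(P_2+N_1)(P_1+N_e)}{N_1(P_1+P_2+N_e)}.
\end{equation}
This rectangle is achievable. However, the converse in \cite[Appendix E]{qdt} bounds the entropy of the eavesdropper's output from \emph{below} by $\frac n2\log2\pi e(P_1+P_2+N_e)$, while the power constraints make this number an \emph{upper} bound. That argument therefore does not establish the converse. Hayashi and Chen \cite{hc} later proved inner bounds under strong secrecy. Using the entropy power inequality, they also found the non-adaptive sum capacity under joint secrecy in a special Gaussian case. This is the closest converse known to us, and we are not aware of a valid matching converse under individual secrecy.

In this paper we prove such converses. All results concern non-adaptive codes and channels with $N_1,N_2\le N_e$.
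Firstly, we show that rates outside \eqref{eq:qdt} are achievable at some powers, whatever the noise variances are (Theorem~\ref{thm:inner}).
Secondly, we prove an entropy inequality (Theorem~\ref{thm:ineq}) and deduce an outer bound (Theorem~\ref{thm:outer}). It gives the individual and the joint secrecy capacity regions on an explicit set of powers, which contains all pairs with $\min\{P_1,P_2\}\ge1.54N_e$ (Theorem~\ref{thm:region}).
Thirdly, we characterize the noise variances for which constant-power Gaussian codebooks achieve the sum capacity at all powers (Theorem~\ref{thm:sum}).
Finally, we find both sum capacities of the symmetric channel at every power (Theorem~\ref{thm:sym}), including the range in which \eqref{eq:qdt} fails.

Our entropy inequality builds on the score projection argument of Stam and Blachman \cite{stam,blachman} and on the maximal correlation of Gaussian vectors \cite{gebelein}. Contraction estimates for projected scores have been used before to prove the monotonicity of entropy in the central limit theorem \cite{mb,courtade}. What is new here is that the noises attached to the two summands may overlap, and that the resulting inequality is integrated along a path which keeps it tight for on--off inputs in the symmetric case.

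Section~\ref{sec:model} describes the model. Section~\ref{sec:bounds} contains the inner bound, the entropy inequality and the outer bound. Section~\ref{sec:cap} gives the capacity results, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}

Logarithms are natural, and $C(x)=\frac12\log(1+x)$. We write $|\cdot|$ for the Euclidean norm. The letter $G$ denotes a standard Gaussian vector in $\mathbb R^n$ that is independent of the other variables.

In each channel use, user 1, user 2 and the eavesdropper observe
\[
Y_1=X_1+X_2+Z_1,\qquad Y_2=X_1+X_2+Z_2,\qquad Z=X_1+X_2+Z_e,
\]
respectively. The noises are centered Gaussian, i.i.d.\ over time and independent of the inputs. Their variances satisfy
\[
0<N_1\le N_e,\qquad 0<N_2\le N_e
\]
throughout the paper. A non-adaptive code of length $n$ for the powers $\mathbf P=(P_1,P_2)\in(0,\infty)^2$ has the following parts.
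\begin{itemize}
\item The messages $W_{1s},W_{2s}$ are independent, and $W_{is}$ is uniform on a set of size $\lceil e^{nR_{is}}\rceil$.
\item Encoder $i$ produces $X_i^n$ from $W_{is}$ and its own private randomness, subject to $\E|X_i^n|^2\le nP_i$. Thus $(W_{1s},X_1^n)$ and $(W_{2s},X_2^n)$ are independent.
\item Decoder $i$ estimates the message of the other user from $(X_i^n,Y_i^n)$.
\end{itemize}
The correlation among $Z_1,Z_2,Z_e$ plays no role for such codes.

\begin{Definition}
A pair $(R_{1s},R_{2s})$ is achievable under individual secrecy if some sequence of non-adaptive codes has vanishing average error probabilities and satisfies
\[
I(W_{1s};Z^n)=o(n),\qquad I(W_{2s};Z^n)=o(n).
\]
It is achievable under joint secrecy if the codes also satisfy $I(W_{1s},W_{2s};Z^n)=o(n)$. The closures of the sets of achievable pairs are the capacity regions $\CI(\mathbf P)$ and $\CJ(\mathbf P)$. The sum capacity is the largest value of $R_{1s}+R_{2s}$ in the region.
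\end{Definition}

\begin{Remark}
Clearly $\CJ(\mathbf P)\subseteq\CI(\mathbf P)$. Strong secrecy replaces $o(n)$ by $o(1)$. Our converses use only weak secrecy, and the inner bounds hold under strong secrecy. Hence all capacity results below hold in both senses.
\end{Remark}

\section{Individual secrecy of the degraded Gaussian two-way wiretap channel}\label{sec:bounds}

This section gives an achievable region, then the entropy inequality, and then the outer bound. For $\mathbf p=(p_1,p_2)$ and $0<a_1,a_2\le N_e$, let
\[
f(\mathbf p;a_1,a_2)=C\Big(\frac{p_1}{a_1}\Big)+C\Big(\frac{p_2}{a_2}\Big)-C\Big(\frac{p_1+p_2}{N_e}\Big),
\]
and put
\[
r_1(\mathbf p)=f(\mathbf p;N_2,N_e),\qquad r_2(\mathbf p)=f(\mathbf p;N_e,N_1),\qquad r_J(\mathbf p)=f(\mathbf p;N_2,N_1).
\]
Since $f(\mathbf p;N_e,N_e)\ge0$, we have $0\le r_i\le r_J\le r_1+r_2$. We also use the functions
\[
\phi(x)=\log(1+x)-\frac{x}{1+x},\qquad \Lambda(p,a)=\frac{p^2}{\phi(p/a)}.
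\]

\subsection{An achievable secrecy rate region}

Define
\begin{align*}
\RI(\mathbf P)&=\{(R_{1s},R_{2s}):\ 0\le R_{1s}\le r_1(\mathbf P),\ 0\le R_{2s}\le r_2(\mathbf P)\},\\
\RJ(\mathbf P)&=\{(R_{1s},R_{2s})\in\RI(\mathbf P):\ R_{1s}+R_{2s}\le r_J(\mathbf P)\}.
\end{align*}
The first set is the rectangle \eqref{eq:qdt}. Both sets are known to be achievable with constant-power Gaussian codebooks.

\begin{Lemma}[\cite{ty,tyc,qdt,hc}]\label{lem:known}
For all $\mathbf P$, we have $\RI(\mathbf P)\subseteq\CI(\mathbf P)$ and $\RJ(\mathbf P)\subseteq\CJ(\mathbf P)$. The same holds under strong secrecy.
\end{Lemma}

The strong secrecy statement is the Gaussian case, treated in \cite[Sec.~VI]{hc}, of the regions (17) and (19) of that paper. The further constraint $\max\{R_{1s},R_{2s}\}\le r_J$ in (19) is redundant here.

Time sharing between power levels is a standard device and is also used in \cite{hc}. The next theorem shows that its simplest form already contradicts \cite[Theorem~5]{qdt}.

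\begin{Theorem}\label{thm:inner}
For $0<\tau\le1$, we have $\tau\RI(\mathbf P/\tau)\subseteq\CI(\mathbf P)$ and $\tau\RJ(\mathbf P/\tau)\subseteq\CJ(\mathbf P)$. If
\begin{equation}\label{eq:fail}
\phi\Big(\frac{P_1}{N_2}\Big)+\phi\Big(\frac{P_2}{N_e}\Big)<\phi\Big(\frac{P_1+P_2}{N_e}\Big),
\end{equation}
then both capacity regions contain a pair with $R_{1s}>r_1(\mathbf P)$. For every choice of the noise variances, \eqref{eq:fail} holds on a nonempty open set of powers.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:inner}.
\end{IEEEproof}

For example, take $N_1=N_2=2$, $N_e=3$ and $P_1=P_2=0.3$. Formula \eqref{eq:qdt} limits each rate to $\frac12\log\frac{253}{240}<0.0264$. With $\tau=0.3$, both users attain $0.15\log1.2>0.0273$ under individual secrecy.

\subsection{An entropy inequality for overlapping noises}

For independent random vectors $X_1,X_2$ in $\mathbb R^n$, let
\[
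F(a_1,a_2)=\sum_{i=1}^2 I(X_i;X_i+\sqrt{a_i}\,G)-I(X_1,X_2;X_1+X_2+\sqrt{N_e}\,G).
\]
The converse starts from the following standard $n$-letter bounds. The first two appear in \cite[Appendix D]{qdt}.

\begin{Lemma}\label{lem:multi}
Consider a sequence of codes achieving $(R_{1s},R_{2s})$ under individual secrecy, and evaluate $F$ at $X_i=X_i^n-\E X_i^n$. Then
\[
nR_{1s}\le F(N_2,N_e)+o(n),\qquad nR_{2s}\le F(N_e,N_1)+o(n).
\]
Under joint secrecy we also have $n(R_{1s}+R_{2s})\le F(N_2,N_1)+o(n)$.
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:outer}.
\end{IEEEproof}

To bound $F$ from above, one must bound the entropy of $X_1+X_2+\sqrt{N_e}\,G$ from below. A direct use of the entropy power inequality divides the eavesdropper's noise between the two inputs, which requires $a_1+a_2\le N_e$. This never holds for individual secrecy, because one of the $a_i$ already equals $N_e$. The next theorem requires only that each $a_i$ be at most the total noise variance.

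For a centered random vector $X$ in $\mathbb R^n$ with finite second moment and for $p,s>0$, define the relative entropy
\[
\D(X;p,s)=D\big(X+\sqrt s\,G\,\big\|\,\mathcal N(0,(p+s)I_n)\big).
\]
The reference power $p$ need not be related to the covariance of $X$.

\begin{Theorem}\label{thm:ineq}
Let $X_1,X_2$ be independent centered random vectors in $\mathbb R^n$ with finite second moments. Let $p_1,p_2>0$, $\sigma=p_1+p_2$ and $0<a_1,a_2\le c$. Write $\D_i(s)=\D(X_i;p_i,s)$ and $\D_0=\D(X_1+X_2;\sigma,c)$.
\begin{enumerate}
\item[(a)] If $A_1,A_2\ge1$ and $a_1/A_1+a_2/A_2\le c$, then
\[
(\sigma+c)\,\D_0\le A_1(p_1+a_1)\,\D_1(a_1)+A_2(p_2+a_2)\,\D_2(a_2).
\]
\item[(b)] Suppose that $a_i\ge cp_i/\sigma$ for $i=1,2$, and put $\Lambda_i=\Lambda(p_i,a_i)$, $\Lambda_0=\Lambda(\sigma,c)$. If $0<\theta_i\le\sqrt{\Lambda_i/\Lambda_0}$ and $\theta_1+\theta_2\le1$, then
\[
\Lambda_0\,\D_0\le\frac{\Lambda_1}{\theta_1}\,\D_1(a_1)+\frac{\Lambda_2}{\theta_2}\,\D_2(a_2).
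\]
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ineq}.
\end{IEEEproof}

\begin{Remark}
The constants do not depend on $n$, so the theorem applies directly to codewords. With $\theta_i=p_i/\sigma$, part (b) is an equality both for $X_i\sim\mathcal N(0,p_iI_n)$ and for $X_1=X_2=0$. It is therefore also an equality for inputs that are Gaussian with powers $p_i$ on a common set of coordinates and zero elsewhere. This is what allows it to prove the optimality of on--off signaling.
\end{Remark}

\subsection{An outer bound on the secrecy capacity region}

\begin{Definition}\label{def:adm}
Let $0<a_1,a_2\le N_e$. A point $\mathbf p\in(0,\infty)^2$ with $\sigma=p_1+p_2$ is \emph{admissible for $(a_1,a_2)$} if at least one of the following holds:
\begin{align}
a_1(p_1+a_1)+a_2(p_2+a_2)&\le N_e(\sigma+N_e),\label{eq:A}\\
\Lambda(p_1,\bar a_1)+\Lambda(p_2,\bar a_2)&\le\Lambda(\sigma,N_e),\qquad\text{where }\bar a_i=\max\{a_i,\,N_ep_i/\sigma\}.\label{eq:B}
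\end{align}
\end{Definition}

Both left-hand sides are nondecreasing in $a_1$ and $a_2$. Hence a point remains admissible when $a_1$ or $a_2$ is decreased.

\begin{Theorem}\label{thm:outer}
For arbitrary powers $\mathbf P$, every pair in $\CI(\mathbf P)$ satisfies
\begin{align*}
R_{1s}&\le r_1(\mathbf p)+\nabla r_1(\mathbf p)\cdot(\mathbf P-\mathbf p)&&\text{for all $\mathbf p$ admissible for $(N_2,N_e)$},\\
R_{2s}&\le r_2(\mathbf p)+\nabla r_2(\mathbf p)\cdot(\mathbf P-\mathbf p)&&\text{for all $\mathbf p$ admissible for $(N_e,N_1)$}.
\end{align*}
Every pair in $\CJ(\mathbf P)$ also satisfies
\[
R_{1s}+R_{2s}\le r_J(\mathbf p)+\nabla r_J(\mathbf p)\cdot(\mathbf P-\mathbf p)\qquad\text{for all $\mathbf p$ admissible for $(N_2,N_1)$}.
\]
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:outer}.
\end{IEEEproof}

\section{Secrecy capacity regions and sum capacities}\label{sec:cap}

\subsection{Capacity regions above a power threshold}

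Let $x^*$ be the positive solution of
\[
2\phi(x)=\phi(2x).
\]
Appendix~\ref{app:region} shows that it is unique and that $1.53<x^*<1.54$. This corresponds to about $1.9$~dB.

\begin{Theorem}\label{thm:region}
If $\mathbf P$ is admissible for both $(N_2,N_e)$ and $(N_e,N_1)$, then the non-adaptive capacity regions are
\[
\CI(\mathbf P)=\RI(\mathbf P),\qquad\CJ(\mathbf P)=\RJ(\mathbf P).
\]
In particular, these equalities hold in each of the following cases:
\begin{enumerate}
\item[(a)] $\min\{P_1,P_2\}\ge x^*N_e$, with arbitrary $N_1,N_2\le N_e$;
\item[(b)] $N_1,N_2<N_e$, $P_1\ge N_2^2/(N_e-N_2)$ and $P_2\ge N_1^2/(N_e-N_1)$.
\end{enumerate}
Case (a) becomes false, for either criterion, if $x^*$ is replaced by a smaller constant. This is so even when $N_1,N_2<N_e$ is required.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:region}.
\end{IEEEproof}

\subsection{Sum capacity with arbitrary powers}

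When the eavesdropper is sufficiently noisy, the sum capacity can be found without any condition on the powers.

\begin{Theorem}\label{thm:sum}
Fix $N_1,N_2\le N_e$, and consider non-adaptive codes.
\begin{enumerate}
\item[(a)] The individual secrecy sum capacity equals $r_1(\mathbf P)+r_2(\mathbf P)$ for all $\mathbf P$ if and only if
\begin{equation}\label{eq:indcond}
(N_e^2-N_1^2)(N_e^2-N_2^2)\ge4N_1^2N_2^2.
\end{equation}
\item[(b)] The joint secrecy sum capacity equals $r_J(\mathbf P)$ for all $\mathbf P$ if and only if $N_1^2+N_2^2\le N_e^2$.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sum}.
\end{IEEEproof}

\subsection{The symmetric channel at every power}

\begin{Theorem}\label{thm:sym}
Let $N_1=N_2=N\le N_e$ and $P_1=P_2=P>0$. The non-adaptive sum capacities under individual and under joint secrecy are, respectively,
\[
\max_{p\ge P}\ \frac Pp\,\log\frac{(1+p/N)(1+p/N_e)}{1+2p/N_e}
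\qquad\text{and}\qquad
\max_{p\ge P}\ \frac Pp\,\log\frac{1+p/N}{\sqrt{1+2p/N_e}}.
\]
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sym}.
\end{IEEEproof}

In the optimal scheme, both users transmit with power $p$ during the same fraction $P/p$ of the block and are silent otherwise. If all three noise variances are equal, as in the class $Y_1=Y_2=Z$ considered in \cite{qdt}, we obtain the whole regions.

\begin{Corollary}\label{cor:equal}
Let $N_1=N_2=N_e$ and $P_1=P_2=xN_e$ with $x>0$. Put
\[
\kappa(x)=\begin{cases}
\log(1+x)-\frac12\log(1+2x),& x\ge x^*,\\[1mm]
\dfrac{x^*}{(1+x^*)(1+2x^*)}\,x\approx0.149\,x,& x\le x^*.
\end{cases}
\]
Then $\CI(\mathbf P)=[0,\kappa(x)]^2$, and $\CJ(\mathbf P)$ is the set of nonnegative pairs with $R_{1s}+R_{2s}\le\kappa(x)$.
\end{Corollary}
\begin{IEEEproof}
See Appendix~\ref{app:sym}.
\end{IEEEproof}

For this channel the rates in \eqref{eq:qdt} are $x^2/2+O(x^3)$ as $x\to0$. The true capacity is linear in $x$, so it exceeds them by an unbounded factor.

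\section{Conclusion}\label{sec:con}

We proved an entropy inequality for sums with overlapping Gaussian noises and applied it to non-adaptive codes for the degraded Gaussian two-way wiretap channel. It gives the individual and joint secrecy capacity regions above an explicit power threshold. It also gives the sum capacities at all powers when the eavesdropper is sufficiently noisy or the channel is symmetric. At low power, the region stated in \cite{qdt} can be exceeded.

We have not determined the whole capacity region for all parameters. It remains open outside Theorem~\ref{thm:region} and Corollary~\ref{cor:equal}, that is, on part of the set $\min\{P_1,P_2\}<x^*N_e$. Our converses rely on the independence of the two codewords and do not cover adaptive encoders.

\appendices

\section{Proof of Theorem \ref{thm:inner}}\label{app:inner}

Use a code from Lemma~\ref{lem:known} with powers $\mathbf P/\tau$ in the first $\lfloor\tau n\rfloor$ channel uses, and send zeros afterwards. The power constraints hold. The remaining outputs are independent noise and leak nothing. This proves the two inclusions.

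The pair $(\tau r_1(\mathbf P/\tau),0)$ thus belongs to both capacity regions. Since $\frac{d}{d\tau}[\tau C(x/\tau)]=\frac12\phi(x/\tau)$,
\[
\frac{d}{d\tau}\big[\tau r_1(\mathbf P/\tau)\big]\Big|_{\tau=1}
=\frac12\Big[\phi\Big(\frac{P_1}{N_2}\Big)+\phi\Big(\frac{P_2}{N_e}\Big)-\phi\Big(\frac{P_1+P_2}{N_e}\Big)\Big].
\]
Under \eqref{eq:fail} this is negative, so some $\tau<1$ gives a rate above $r_1(\mathbf P)$.

Finally, choose $k>0$ with $(N_e/N_2)^2+k^2<(1+k)^2$. As $\phi(x)=x^2/2+O(x^3)$, condition \eqref{eq:fail} holds at $\mathbf P=(\epsilon,k\epsilon)$ for small $\epsilon>0$. It is an open condition.

\section{Proof of Theorem \ref{thm:ineq}}\label{app:ineq}

\subsection{An integral representation}

Let $X$ be centered with finite second moment, and put $X_s=X+\sqrt s\,G$. Expanding the relative entropy gives
\begin{equation}\label{eq:ID}
I(X;X_s)=nC\Big(\frac ps\Big)+\frac{\E|X|^2-np}{2(p+s)}-\D(X;p,s).
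\end{equation}
Both $I$ and $\D$ are nonnegative, so $\D(X;p,s)\to0$ as $s\to\infty$.

The score of $X_s$ is $\rho_s=-\E[\sqrt s\,G\mid X_s]/s$. It is centered and square integrable, and $\E[X_s\cdot\rho_s]=-n$. De Bruijn's identity \cite{stam,gsv} states that $\frac{d}{ds}h(X_s)=\frac12\E|\rho_s|^2$ for $s>0$. Define
\[
\delta(X;p,s)=\E\big|X_s+(p+s)\rho_s\big|^2=\E|X_s|^2-2n(p+s)+(p+s)^2\,\E|\rho_s|^2 .
\]
Differentiating
\[
\D(X;p,s)=-h(X_s)+\frac n2\log2\pi(p+s)+\frac{\E|X|^2+ns}{2(p+s)}
\]
with respect to $s$ gives $-\delta(X;p,s)/(2(p+s)^2)$. Therefore
\begin{equation}\label{eq:int}
2\,\D(X;p,a)=\int_a^\infty\frac{\delta(X;p,s)}{(p+s)^2}\,ds .
\end{equation}
In particular, $\D(X;p,a)$ is nonincreasing in $a$.

\subsection{A Fisher information inequality}

Write $\delta_i(s)=\delta(X_i;p_i,s)$ and $\delta_0(s)=\delta(X_1+X_2;\sigma,s)$. The case $A_1=A_2=1$, $a_1+a_2=c$ of the next lemma is a form of the inequality of Stam and Blachman.

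\begin{Lemma}\label{lem:fisher}
If $0<a_i\le c$, $A_i\ge1$ and $a_1/A_1+a_2/A_2\le c$, then
\[
\delta_0(c)\le A_1\delta_1(a_1)+A_2\delta_2(a_2).
\]
\end{Lemma}

\begin{IEEEproof}
Let $U\sim\mathcal N(0,cI_n)$ and $G_1,G_2\sim\mathcal N(0,I_n)$ be independent of each other and of $(X_1,X_2)$. Set
\[
U_i=\frac{a_i}{c}\,U+\sqrt{a_i\Big(1-\frac{a_i}{c}\Big)}\;G_i,\qquad S=X_1+X_2+U .
\]
Then $U_i\sim\mathcal N(0,a_iI_n)$. The cross-covariance of $U_i$ and $U$ is $a_iI_n$, so $U-U_i$ is independent of $U_i$. Define the centered vectors
\[
T_i=X_i+U_i-\frac{p_i+a_i}{a_i}\,\E[U_i\mid X_i+U_i],\qquad
T_0=S-\frac{\sigma+c}{c}\,\E[U\mid S].
\]
They satisfy $\E|T_i|^2=\delta_i(a_i)$ and $\E|T_0|^2=\delta_0(c)$.

\emph{Step 1: projection.} For $\{i,j\}=\{1,2\}$, we have $S=(X_i+U_i)+(X_j+U-U_i)$, and the second summand is independent of $(X_i,U_i)$. Hence
\[
\E\big[\E[U_i\mid X_i+U_i]\,\big|\,S\big]=\E[U_i\mid S]=\frac{a_i}{c}\,\E[U\mid S],
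\]
where the last equality holds because $G_i$ is independent of $S$. It follows that $\E[T_i\mid S]=\E[X_i\mid S]-\frac{p_i}{c}\E[U\mid S]$. Adding over $i$ and using $\E[X_1+X_2\mid S]=S-\E[U\mid S]$, we get
\begin{equation}\label{eq:proj}
T_0=\E[T_1+T_2\mid S].
\end{equation}

\emph{Step 2: orthogonal decomposition.} Let
\[
M_i=\E[T_i\mid X_i],\qquad L_i=\E[T_i-M_i\mid X_i,U].
\]
Since $T_i$ is a function of $(X_i,U,G_i)$, we have $\E[T_i\mid X_1,X_2,U]=M_i+L_i$. The vectors $M_1,M_2$ are independent and centered. Moreover $\E[L_i\mid X_1,X_2]=0$, so each $L_i$ is orthogonal to both $M_1$ and $M_2$. As $S$ is a function of $(X_1,X_2,U)$, Jensen's inequality and \eqref{eq:proj} give
\begin{equation}\label{eq:orth}
\delta_0(c)\le\E|M_1|^2+\E|M_2|^2+\E|L_1+L_2|^2 .
\end{equation}

\emph{Step 3: contraction.} Let $B,B'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I_n$, $0\le\varrho\le1$. Gebelein's inequality \cite{gebelein} states that
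\[
\E\big|\E[g(B)\mid B']\big|^2\le\varrho^2\,\E|g(B)|^2
\]
for every square integrable $g$ with $\E g(B)=0$. It holds in every dimension, because the conditional expectation multiplies a Hermite polynomial of total degree $k$ by $\varrho^k$.

For a fixed value of $X_i$, the vector $T_i-M_i$ is a centered function of $U_i$. The normalized vectors $U_i/\sqrt{a_i}$ and $U/\sqrt c$ have $\varrho^2=a_i/c$. Thus $\E|L_i|^2\le\frac{a_i}{c}\E|T_i-M_i|^2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\E|L_1+L_2|^2\le\Big(\sum_{i}\frac{a_i}{cA_i}\Big)\sum_{i}A_i\,\E|T_i-M_i|^2\le\sum_{i}A_i\,\E|T_i-M_i|^2 .
\]
Insert this into \eqref{eq:orth}. The lemma follows from $A_i\ge1$ and $\E|M_i|^2+\E|T_i-M_i|^2=\delta_i(a_i)$.
\end{IEEEproof}

\subsection{Proof of part (a)}

For $t\ge0$, let $a_i(t)=a_i+t(p_i+a_i)$ and $c(t)=c+t(\sigma+c)$. Then $a_i(t)\le c(t)$, and
\[
\sum_i\frac{a_i(t)}{A_i}=(1+t)\sum_i\frac{a_i}{A_i}+t\sum_i\frac{p_i}{A_i}\le(1+t)c+t\sigma=c(t).
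\]
Lemma~\ref{lem:fisher} gives $\delta_0(c(t))\le\sum_iA_i\delta_i(a_i(t))$. By \eqref{eq:int},
\[
2(p_i+a_i)\D_i(a_i)=\int_0^\infty\frac{\delta_i(a_i(t))}{(1+t)^2}\,dt,\qquad
2(\sigma+c)\D_0=\int_0^\infty\frac{\delta_0(c(t))}{(1+t)^2}\,dt .
\]
Integration proves (a).

\subsection{Proof of part (b)}

Since $\phi'(x)=x/(1+x)^2$, the function $\phi$ increases from $0$ to $\infty$, and
\begin{equation}\label{eq:phi}
\frac{\phi(x)}{x^2}=\int_0^1\frac{t\,dt}{(1+xt)^2},\qquad
\ell(x):=\frac{\phi(x)}{x\phi'(x)}=\int_0^1t\Big(\frac{1+x}{1+xt}\Big)^2dt .
\end{equation}
So $\phi(x)/x^2$ is strictly decreasing and $\ell$ is strictly increasing.

For $v\in(0,1]$, define $a_i(v)$ and $c(v)$ by
\[
\phi\big(p_i/a_i(v)\big)=v\,\phi(p_i/a_i),\qquad \phi\big(\sigma/c(v)\big)=v\,\phi(\sigma/c).
\]
Since $\frac{d}{ds}\phi(p/s)=-p^2/(s(p+s)^2)$, a change of variable in \eqref{eq:int} gives
\begin{equation}\label{eq:cv}
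2\Lambda_i\D_i(a_i)=\int_0^1a_i(v)\,\delta_i(a_i(v))\,dv,\qquad
2\Lambda_0\D_0=\int_0^1c(v)\,\delta_0(c(v))\,dv .
\end{equation}
We claim that
\begin{equation}\label{eq:ratio}
\sqrt{\Lambda_i/\Lambda_0}\le\frac{a_i(v)}{c(v)}\le1\qquad\text{for all }v\in(0,1].
\end{equation}
Fix $i$, and put $x(v)=p_i/a_i(v)$ and $z(v)=\sigma/c(v)$. The hypothesis $a_i\ge cp_i/\sigma$ says that $x(1)\le z(1)$. As $\phi$ is increasing, $x(v)\le z(v)$ for all $v$. Hence
\[
\frac{\Lambda_i}{\Lambda_0}=\frac{p_i^2/\phi(x(v))}{\sigma^2/\phi(z(v))}
=\Big(\frac{a_i(v)}{c(v)}\Big)^2\,\frac{\phi(z(v))/z(v)^2}{\phi(x(v))/x(v)^2}\le\Big(\frac{a_i(v)}{c(v)}\Big)^2,
\]
which is the lower bound in \eqref{eq:ratio}. For the upper bound, note that
\[
\frac{d}{d\log v}\log\frac{a_i(v)}{c(v)}=\frac{d}{d\log v}\log\frac{z(v)}{x(v)}=\ell(z(v))-\ell(x(v))\ge0 .
\]
Thus $a_i(v)/c(v)\le a_i/c\le1$.

By \eqref{eq:ratio} and the assumptions on $\theta_i$, Lemma~\ref{lem:fisher} applies at $(a_1(v),a_2(v),c(v))$ with $A_i=a_i(v)/(\theta_ic(v))$. It gives
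\[
c(v)\,\delta_0(c(v))\le\sum_i\frac{a_i(v)\,\delta_i(a_i(v))}{\theta_i}.
\]
Integrating over $v$ and using \eqref{eq:cv} proves (b).

\section{Proof of Lemma \ref{lem:multi} and Theorem \ref{thm:outer}}\label{app:outer}

\subsection{Proof of Lemma \ref{lem:multi}}

Subtracting the means changes no mutual information. All mutual informations below are finite by the power constraints. Let $B_1=X_1^n+Z_2^n$ and $B_2=X_2^n+Z_1^n$. The observation of user 2 is equivalent to $(B_1,X_2^n)$, and $X_2^n$ is independent of $(W_{1s},B_1)$. Fano's inequality and secrecy therefore give
\begin{align*}
nR_{1s}&\le I(W_{1s};B_1)-I(W_{1s};Z^n)+o(n)\\
&=I(X_1^n;B_1)-I(X_1^n;Z^n)-\big[I(X_1^n;B_1|W_{1s})-I(X_1^n;Z^n|W_{1s})\big]+o(n).
\end{align*}
The bracket is nonnegative, because
\[
I(X_1^n;Z^n|W_{1s})\le I(X_1^n;Z^n|X_2^n,W_{1s})\le I(X_1^n;B_1|W_{1s}).
\]
Here the first step uses the independence of the users, and the second uses $N_2\le N_e$. Since $I(X_1^n;Z^n)=I(X_1^n,X_2^n;Z^n)-I(X_2^n;X_2^n+Z_e^n)$, the bound on $R_{1s}$ follows. The bound on $R_{2s}$ is symmetric.

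Under joint secrecy, write $W=(W_{1s},W_{2s})$. Then
\begin{align*}
n(R_{1s}+R_{2s})&\le I(W_{1s};B_1)+I(W_{2s};B_2)-I(W;Z^n)+o(n)\\
&=F(N_2,N_1)-\Big[\sum_iI(X_i^n;B_i|W_{is})-I(X_1^n,X_2^n;Z^n|W)\Big]+o(n).
\end{align*}
The inputs are independent given $W$, so
\[
I(X_1^n,X_2^n;Z^n|W)\le I(X_1^n;Z^n|X_2^n,W)+I(X_2^n;Z^n|X_1^n,W)\le\sum_iI(X_i^n;B_i|W_{is}).
\]
Thus this bracket is nonnegative as well.

\subsection{Proof of Theorem \ref{thm:outer}}

From now on, $\D_0$ and $\D_i(s)$ are as in Theorem~\ref{thm:ineq}, for the centered codewords and $c=N_e$. Apply \eqref{eq:ID} to $X_1$, $X_2$ and $X_1+X_2$, with reference powers $p_1$, $p_2$ and $\sigma$. We have $\E|X_1+X_2|^2=\E|X_1|^2+\E|X_2|^2$. So the coefficient of $\E|X_i|^2-np_i$ in $F(a_1,a_2)$ is
\[
\frac1{2(p_i+a_i)}-\frac1{2(\sigma+N_e)}=\frac{\partial f}{\partial p_i}(\mathbf p;a_1,a_2)\ge0 .
\]
Since $\E|X_i|^2\le nP_i$, we obtain, for every $\mathbf p$ and all $a_1,a_2\le N_e$,
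\begin{equation}\label{eq:key}
F(a_1,a_2)\le n\big[f(\mathbf p;a_1,a_2)+\nabla f(\mathbf p;a_1,a_2)\cdot(\mathbf P-\mathbf p)\big]-\big[\D_1(a_1)+\D_2(a_2)-\D_0\big].
\end{equation}
By Lemma~\ref{lem:multi}, it remains to show that $\D_0\le\D_1(a_1)+\D_2(a_2)$ when $\mathbf p$ is admissible for $(a_1,a_2)$.

If \eqref{eq:A} holds, use Theorem~\ref{thm:ineq}(a) with $A_i=(\sigma+N_e)/(p_i+a_i)\ge1$.

If \eqref{eq:B} holds, use Theorem~\ref{thm:ineq}(b) at the noise levels $\bar a_i$ with $\theta_i=\Lambda_i/\Lambda_0$. These numbers sum to at most one, and hence $\theta_i\le\sqrt{\Lambda_i/\Lambda_0}$. We get
\[
\D_0\le\D_1(\bar a_1)+\D_2(\bar a_2)\le\D_1(a_1)+\D_2(a_2).
\]

\section{Proof of Theorem \ref{thm:region}}\label{app:region}

If $\mathbf P$ is admissible for $(N_2,N_e)$, it is also admissible for $(N_2,N_1)$. Theorem~\ref{thm:outer} with $\mathbf p=\mathbf P$ and Lemma~\ref{lem:known} then give both equalities. The conditions in case (b) are exactly \eqref{eq:A} for $(N_2,N_e)$ and for $(N_e,N_1)$.

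We turn to $x^*$. By \eqref{eq:phi},
\[
\frac{d}{d\log x}\log\frac{\phi(2x)}{\phi(x)}=\frac1{\ell(2x)}-\frac1{\ell(x)}<0 .
\]
So $\phi(2x)/\phi(x)$ decreases strictly from $4$ to $1$. Hence $x^*$ exists and is unique, and
\begin{equation}\label{eq:sign}
2\phi(x)-\phi(2x)\ \text{ has the sign of }\ x-x^*.
\end{equation}
The values of $2\phi(x)-\phi(2x)$ at $1.53$ and $1.54$ are about $-0.0005$ and $+0.0005$.

For case (a), let $\psi(x)=\phi(x)/x$. The function $x\phi'(x)-\phi(x)$ vanishes at $0$, has derivative $x(1-x)/(1+x)^3$, and tends to $-\infty$. Therefore $\psi$ increases strictly up to some point $m$ and decreases strictly afterwards. As $\psi(x^*)=\psi(2x^*)$, we have $x^*<m<2x^*$.

Let $x_i=P_i/N_e\ge x^*$ and $z=x_1+x_2\ge2x^*$. If $x_i\ge m$, then $\psi(x_i)\ge\psi(z)$. If $x_i<m$, then $\psi(x_i)\ge\psi(x^*)=\psi(2x^*)\ge\psi(z)$. Consequently,
\[
\sum_i\Lambda(P_i,N_e)=N_e^2\sum_i\frac{x_i}{\psi(x_i)}\le N_e^2\,\frac{z}{\psi(z)}=\Lambda(P_1+P_2,N_e).
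\]
Thus $\mathbf P$ is admissible for $(N_e,N_e)$, and hence for both required pairs.

Finally, let $P_1=P_2=xN_e$ with $x<x^*$. By \eqref{eq:sign}, condition \eqref{eq:fail} holds for $N_2=N_e$. By continuity it also holds for $N_2$ slightly below $N_e$. Theorem~\ref{thm:inner} shows that both equalities then fail.

\section{Proof of Theorem \ref{thm:sum}}\label{app:sum}

By scaling, assume $N_e=1$. Put $\gamma_1=N_2$ and $\gamma_2=N_1$. The two sum rates are achievable by Lemma~\ref{lem:known}.

\subsection{Necessity of the conditions}

By time sharing, each sum capacity is concave in $\mathbf P$. If it equals the stated formula for all $\mathbf P$, the Hessian of that formula is negative semidefinite on $(0,\infty)^2$, and by continuity at the origin. At the origin, the Hessians of $2(r_1+r_2)$ and $2r_J$ are
\[
\begin{pmatrix}1-\gamma_1^{-2}&2\\2&1-\gamma_2^{-2}\end{pmatrix}
\qquad\text{and}\qquad
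\begin{pmatrix}1-\gamma_1^{-2}&1\\1&1-\gamma_2^{-2}\end{pmatrix}.
\]
Their determinants are nonnegative exactly when \eqref{eq:indcond} and $\gamma_1^2+\gamma_2^2\le1$ hold, respectively.

\subsection{The converse for joint secrecy}

If $\gamma_1^2+\gamma_2^2\le1$, then \eqref{eq:A} holds for $(\gamma_1,\gamma_2)$ at every point. Apply Theorem~\ref{thm:outer} with $\mathbf p=\mathbf P$.

\subsection{The converse for individual secrecy}

Take $\mathbf p=\mathbf P$. Put $V=1+p_1+p_2$ and $K_i=\D_i(\gamma_i)+\D_i(1)$. By Lemma~\ref{lem:multi} and \eqref{eq:key}, it suffices to prove
\begin{equation}\label{eq:goal}
2\D_0\le K_1+K_2 .
\end{equation}
For $0<\theta<1$, define
\[
H_i(\theta)=\min_{s\in\{\gamma_i,1\}}\ \max\{1,s/\theta\}\,(p_i+s)\,\D_i(s).
\]
Theorem~\ref{thm:ineq}(a), at the minimizing levels $s_i$ and with $A_i=\max\{1,s_i/\theta_i\}$, gives
\begin{equation}\label{eq:H}
V\D_0\le H_1(\theta_1)+H_2(\theta_2)\qquad\text{whenever }\theta_1+\theta_2\le1 .
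\end{equation}
The definition of $H_i$ bounds both terms of $K_i$ from below, so that
\begin{equation}\label{eq:K}
K_i\ge H_i(\theta)\Big[\frac{\min\{1,\theta/\gamma_i\}}{p_i+\gamma_i}+\frac{\theta}{p_i+1}\Big].
\end{equation}

Condition \eqref{eq:indcond} forces $\gamma_i<1$. It is equivalent to $k_1+k_2\le1$, where $k_i=2\gamma_i^2/(1+\gamma_i^2)$. Define $\lambda_i$ by
\[
V\lambda_i=2\Big[\frac1{\gamma_i(p_i+\gamma_i)}+\frac1{p_i+1}\Big]^{-1}.
\]
The right-hand side is a harmonic mean of positive affine functions of $p_i$, so it is concave in $p_i$. At $p_i=0$ its value is $k_i$ and its slope is $2(\gamma_i+\gamma_i^4)/(1+\gamma_i^2)^2$. This slope is at most one, because
\[
(1+\gamma_i^2)^2-2(\gamma_i+\gamma_i^4)=(1-\gamma_i)^2+\gamma_i^2(1-\gamma_i^2)\ge0 .
\]
Therefore
\begin{equation}\label{eq:lam}
V\lambda_i\le k_i+p_i,\qquad\lambda_1+\lambda_2\le1 .
\end{equation}
For $\theta\le\gamma_i$, inequality \eqref{eq:K} becomes
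\begin{equation}\label{eq:K2}
H_i(\theta)\le\frac{\lambda_i}{\theta}\cdot\frac{VK_i}{2}.
\end{equation}
We distinguish three cases, which together cover all possibilities.

\emph{Case 1: $\lambda_i\le\gamma_i$ for both $i$.} Take $\theta_i=\lambda_i$ in \eqref{eq:H}. Then \eqref{eq:K2} gives \eqref{eq:goal}.

\emph{Case 2: $\gamma_1+\gamma_2\le1$.} Take $\theta_i=(p_i+\gamma_i)/V$, so that $\theta_1+\theta_2\le1$. Let $b_i=(p_i+\gamma_i)/(p_i+1)\ge\gamma_i$. The bracket in \eqref{eq:K}, multiplied by $V$, equals
\[
\min\Big\{\frac V{p_i+\gamma_i},\frac1{\gamma_i}\Big\}+b_i\ge\frac1{b_i}+b_i\ge2 .
\]
So $H_i(\theta_i)\le VK_i/2$, and \eqref{eq:H} gives \eqref{eq:goal}.

\emph{Case 3: $\gamma_1+\gamma_2>1$ and $\lambda_i>\gamma_i$ for some $i$.} By symmetry let $i=1$. Write
\[
\gamma=\gamma_1,\qquad\eta=1-\gamma,\qquad u=p_1+\gamma,\qquad w=p_1+1=u+\eta,\qquad t=p_2/\eta .
\]
Then $V=w+\eta t$, and the inequality $\lambda_1>\gamma$ reads
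\begin{equation}\label{eq:case3}
\frac Vu+\frac{\gamma V}{w}<2 .
\end{equation}
As $V\ge w$, this gives $V<(1+\eta)u$, that is, $0<t<u-1$. Set
\[
\omega=\frac V{2u},\qquad\vartheta=\frac{2(1-\omega)w}{V},\qquad\text{so that}\qquad 1-\vartheta=\frac{\eta\,(w+t(u+w))}{uV}>0 .
\]
By \eqref{eq:case3}, we have $0<\omega<1$ and $\vartheta>\gamma$. Average \eqref{eq:H} at $(\gamma,\eta)$ and at $(\vartheta,1-\vartheta)$ with the weights $\omega$ and $1-\omega$. The contribution of user 1 is
\[
\omega H_1(\gamma)+(1-\omega)H_1(\vartheta)\le\omega u\,\D_1(\gamma)+\frac{(1-\omega)w}{\vartheta}\,\D_1(1)=\frac{VK_1}2 .
\]
Since $1-\vartheta<\eta<\gamma_2$, inequality \eqref{eq:K2} bounds the contribution of user 2 by $\mu VK_2/2$, where
\[
\mu=\lambda_2\Big[\frac\omega\eta+\frac{1-\omega}{1-\vartheta}\Big]
=\frac{V\lambda_2}{2\eta}\Big[\frac1u+\frac{u-\eta-\eta t}{w+t(u+w)}\Big].
\]
It remains to show that $\mu\le1$. We have
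\[
k_2\le1-k_1=\eta\,\frac{1+\gamma}{1+\gamma^2}\le\eta(1+\eta),
\]
because $(1+\eta)(1+\gamma^2)-(1+\gamma)=\eta(1-\gamma+\gamma^2)\ge0$. By \eqref{eq:lam}, $V\lambda_2\le\eta(1+\eta+t)$. So $\mu\le1$ follows once
\[
Q(t):=2u\big(w+t(u+w)\big)-(1+\eta+t)\big[w+t(u+w)+u(u-\eta-\eta t)\big]\ge0 .
\]
For fixed $u$ and $\eta$, this is a quadratic in $t$ with leading coefficient $-(u+w-u\eta)<0$. Its values at the ends of $[0,u-1]$ are
\[
Q(0)=(u-1)\big((1-\eta)u+\eta+\eta^2\big),\qquad
Q(u-1)=u(u-1)\big(u+\eta(u-1)+\eta^2\big).
\]
Both are positive, since $u>1$. By concavity, $Q(t)\ge0$ on this interval. This proves \eqref{eq:goal}.

\section{Proof of Theorem \ref{thm:sym} and Corollary \ref{cor:equal}}\label{app:sym}

\subsection{Proof of Theorem \ref{thm:sym}}

Let $g(p)=r_1(p,p)+r_2(p,p)$ for individual secrecy and $g(p)=r_J(p,p)$ for joint secrecy. In both cases the claimed sum capacity is $\max_{p\ge P}Pg(p)/p$. The maximum exists because $g>0$ and $g(p)/p\to0$ as $p\to\infty$. It is achievable by Theorem~\ref{thm:inner} with $\tau=P/p$.

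For the converse, let $p$ be a maximizer. The derivative of $g(p)/p$ is nonpositive there, and it is zero if $p>P$. In either case,
\begin{equation}\label{eq:opt}
g(p)-pg'(p)\ge0,\qquad g(p)+g'(p)(P-p)=\frac Pp\,g(p).
\end{equation}
Put $\beta(a)=\phi(p/a)/\phi(2p/N_e)$. The inequality in \eqref{eq:opt} says that $\beta(N)+\beta(N_e)\ge1$ for individual secrecy, and that $2\beta(N)\ge1$ for joint secrecy.

Take $\mathbf p=(p,p)$. For $N_e/2\le a\le N_e$ we have $\beta(a)\le1$ and $\Lambda(p,a)/\Lambda(2p,N_e)=1/(4\beta(a))$. Hence Theorem~\ref{thm:ineq}(b) applies with $a_1=a_2=a$ and $\theta_1=\theta_2=\frac12$. It gives $\D_1(a)+\D_2(a)\ge2\beta(a)\D_0$. Since $\D_i$ is nonincreasing and $\beta(N_e/2)=1$, we conclude that
\[
\D_1(a)+\D_2(a)\ge2\min\{1,\beta(a)\}\,\D_0\qquad\text{for all }0<a\le N_e .
\]
For individual secrecy this yields $\sum_i[\D_i(N)+\D_i(N_e)]\ge2\D_0$. For joint secrecy it yields $\D_1(N)+\D_2(N)\ge\D_0$. By \eqref{eq:key} and \eqref{eq:opt}, we obtain, respectively,
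\begin{equation}\label{eq:final}
F(N,N_e)+F(N_e,N)\le n\,\frac Pp\,g(p)\qquad\text{and}\qquad F(N,N)\le n\,\frac Pp\,g(p).
\end{equation}
Lemma~\ref{lem:multi} completes the proof.

\subsection{Proof of Corollary \ref{cor:equal}}

Assume $N=N_e=1$, and let $g(p)=\log(1+p)-\frac12\log(1+2p)$. Then $r_1=r_2=r_J=g(p)$ at the point $(p,p)$. We have $g(p)-pg'(p)=\phi(p)-\frac12\phi(2p)$. By \eqref{eq:sign}, $g(p)/p$ increases on $(0,x^*)$ and decreases afterwards. Its largest value is
\[
\frac{g(x^*)}{x^*}=g'(x^*)=\frac{x^*}{(1+x^*)(1+2x^*)}.
\]
Thus $\max_{p\ge x}xg(p)/p=\kappa(x)$, and Theorem~\ref{thm:inner} shows that both stated regions are achievable.

The second bound in \eqref{eq:final} uses only the independence of the inputs and the power constraints. It gives $F(1,1)\le n\kappa(x)$ for every code. By Lemma~\ref{lem:multi}, each rate is at most $\kappa(x)$ under individual secrecy, and their sum is at most $\kappa(x)$ under joint secrecy.

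\begin{thebibliography}{99}

\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.

\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.

\bibitem{leung} S.~Leung-Yan-Cheong and M.~E. Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~4, pp.~451--456, 1978.

\bibitem{shannon} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Stat. Prob.}, vol.~1, 1961, pp.~611--644.

\bibitem{ty} E.~Tekin and A.~Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2735--2751, 2008.

\bibitem{tyc} E.~Tekin and A.~Yener, Correction to ``The Gaussian multiple access wire-tap channel'' and to \cite{ty}, \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, p.~4762, 2010.

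\bibitem{elgamal} A.~El~Gamal, O.~O. Koyluoglu, M.~Youssef, and H.~El~Gamal, ``Achievable secrecy rate regions for the two-way wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp.~8099--8114, 2013.

\bibitem{pierrot} A.~J. Pierrot and M.~R. Bloch, ``Strongly secure communications over the two-way wiretap channel,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~6, no.~3, pp.~595--605, 2011.

\bibitem{ch24} Y.~Chen and M.~Hayashi, ``Adaptive coding for two-way wiretap channel under strong secrecy,'' arXiv:2406.16662, 2024.

\bibitem{he} X.~He and A.~Yener, ``The role of feedback in two-way secure communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~12, pp.~8115--8130, 2013.

\bibitem{hc26} M.~Hayashi and Y.~Chen, ``Adaptive coding for two-way wiretap channels with one-sided strong secrecy,'' arXiv:2609.13832, 2026.

\bibitem{qdt} C.~Qi, B.~Dai, and X.~Tang, ``Achieving both positive secrecy rates of the users in two-way wiretap channel by individual secrecy,'' arXiv:1707.05930, 2017.

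\bibitem{hc} M.~Hayashi and Y.~Chen, ``Non-adaptive coding for two-way wiretap channel with or without cost constraints,'' arXiv:2310.13881, 2023.

\bibitem{stam} A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, vol.~2, no.~2, pp.~101--112, 1959.

\bibitem{blachman} N.~M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~2, pp.~267--271, 1965.

\bibitem{gebelein} H.~Gebelein, ``Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung,'' \emph{Z. Angew. Math. Mech.}, vol.~21, no.~6, pp.~364--379, 1941.

\bibitem{mb} M.~Madiman and A.~Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~7, pp.~2317--2329, 2007.

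\bibitem{courtade} T.~A. Courtade, ``Monotonicity of entropy and Fisher information: a quick proof via maximal correlation,'' \emph{Commun. Inf. Syst.}, vol.~16, no.~2, pp.~111--115, 2016.

\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\end{thebibliography}

\end{document}
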